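\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mat}{pm}

\begin{document}
\title[Markov Equivalence Classes on Locally Tree-Like Graphs]
{Counting Markov Equivalence Classes for DAG Models on Sparse Locally Tree-Like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observational data identify a directed acyclic graph (DAG) only up to Markov equivalence.
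Radhakrishnan, Solus and Uhler counted the Markov equivalence classes (MECs) on several families of trees, and their computations suggested that the arrangement of degrees in a triangle-free skeleton governs the number and size of its MECs.
In this paper, we prove a precise form of this principle for skeleta on $p$ nodes that have uniformly integrable degrees and few short cycles.
For every such sequence of skeleta, we determine the number of MECs and their average size up to a factor $e^{o(p)}$, by an explicit recursion in the degrees.
The result extends to interventional equivalence classes.
It gives the exponential growth rates on sparse Erd\H{o}s--R\'enyi graphs of every constant average degree, and closed formulae on random regular graphs.
For instance, a random cubic skeleton has $(2.654\ldots+o(1))^p$ MECs, of average size $(1.065\ldots+o(1))^p$.
The proof uses the Poincar\'e--Birkhoff--Witt theorem to compare MECs with spanning forests in which no component has a perfect matching.
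\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec: introduction}
A directed acyclic graph (DAG) defines a statistical model, in which each variable is independent of its other nondescendants given its parents.
Two DAGs that define the same model are \emph{Markov equivalent}.
By a theorem of Verma and Pearl \cite{VP90}, this happens exactly when they share their underlying undirected graph, or \emph{skeleton}, and their \emph{immoralities}, the induced subgraphs $i\to j\leftarrow k$.
Once the skeleton $G=(V,E)$ has been learned, two numbers describe the problem that remains.
The number $M(G)$ of Markov equivalence classes (MECs) on $G$ counts the hypotheses that observational data can tell apart.
The \emph{average class size} $a(G)/M(G)$, where $a(G)$ is the number of acyclic orientations of $G$, measures the ambiguity that such data cannot remove.

Earlier work approaches these quantities from three directions.
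(1) One may let the skeleton vary, and study all DAGs on $p$ nodes \cite{GP01,SS22} or the class of one random DAG \cite{ES26,JES25,KSSU19}.
(2) One may fix the skeleton and count exactly.
Radhakrishnan, Solus and Uhler introduced generating functions for this purpose \cite{RSU17}, and in \cite{RSU18} they treated cycles, $K_{2,p}$ and several families of trees.
Sharma gave a polynomial-time algorithm for trees \cite{S24}, and a general algorithm whose running time is exponential in a polynomial of the treewidth and the maximum degree \cite{S23}.
(3) One may count acyclic orientations without regard to equivalence.
Bencs and Csikv\'ari \cite{BC22} found the growth rate of $a(G)$ on regular graphs with few short cycles, and \cite{RC26} proves that this rate exists for bounded-degree graphs converging locally to a tree.
We know of no earlier determination of the growth rate of $M(G)$ on random regular graphs of degree at least three, or on Erd\H{o}s--R\'enyi graphs with a giant component.

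Our starting point is the last section of \cite{RSU18}.
There, an enumeration of small graphs suggests that intuition from trees carries over to triangle-free skeleta, and that the number and placement of high degree nodes control the number and size of MECs.
We prove an asymptotically exact form of this statement for skeleta with few short cycles.
Let $d_v$ denote the degree of a node $v$.
We call a sequence of graphs $G_p$ on $p\to\infty$ nodes \emph{sparse and locally tree-like} if
\begin{enumerate}[(a)]
\item $\lim_{D\to\infty}\limsup_{p\to\infty}\frac1p\sum_{v:\,d_v>D}d_v=0$, and
\item for every $K$, only $o(p)$ nodes lie on cycles of length at most $K$.
\end{enumerate}
Our main result, Theorem~\ref{thm: main}, states that every such sequence satisfies
$$
\log M(G_p)=\Phi(G_p)+o(p).
$$
Here $\Phi$ is an explicit functional, computed from the degree of each node, the degrees of its neighbors, the degrees of their neighbors, and so on.
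The same theorem gives $a(G_p)$, and hence the average class size.
When $G_p$ is $d$-regular with $d\geq3$, it yields
$$
\lim_{p\to\infty}M(G_p)^{1/p}=\frac{(d-1)^{d-1}}{\left(d^2-2d-1+d\beta^{2d-3}(1-\beta)\right)^{d/2-1}},
$$
where $\beta$ is the positive root of $1+\beta+\cdots+\beta^{2d-4}=d-1$.
Condition (b) cannot be replaced by triangle-freeness (Remark~\ref{rem: triangle-free}).

There are two difficulties.
The first is that acyclicity is a global constraint, and that we count classes rather than orientations.
We address both with an algebraic identity, which expresses $M(G)$ for triangle-free $G$ as a sum of nonnegative terms over set partitions.
It leads to a model of spanning forests in which no component has a perfect matching.
The second difficulty is that the tree recursion for this model can have several solutions, and the one suggested by finite trees is already wrong for cubic graphs.
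We select the right solution by allowing the trees of the forest to carry roots, as is done for the arboreal gas in \cite{BCH24}, and we exhibit a metric in which the resulting recursion contracts on every tree.
The final passage from trees to graphs follows the interpolation method of Dembo, Montanari and Sun \cite{DM10,DMS13}.

To treat $M(G)$ and $a(G)$ together, we fix a set $F\subseteq E$ throughout.
Two DAGs with skeleton $G$ are \emph{$F$-equivalent} if they are Markov equivalent and agree on every edge outside $F$.
We write $M(G,F)$ for the number of classes, so that $M(G,E)=M(G)$ and $M(G,\emptyset)=a(G)$.
If observational data are supplemented by interventions, and $F$ consists of the edges that no target meets in exactly one endpoint, then $F$-equivalence is interventional Markov equivalence \cite{HB12}.
We call a forest $C\subseteq G$ \emph{matchable} if it has a perfect matching contained in $F$.
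We set $\mat(C)=1$ in this case, which includes the forest with no nodes, and $\mat(C)=0$ otherwise.

Section~\ref{sec: forests} proves the partition identity and illustrates it on the trees of \cite{RSU18}.
Section~\ref{sec: bounds} uses it to bound $M(G,F)$ above and below by a sum over rooted forests.
Section~\ref{sec: recursion} analyzes this sum on trees, and Section~\ref{sec: beyond} proves the main theorem.
In Section~\ref{sec: families} we evaluate the answer on regular graphs and on Erd\H{o}s--R\'enyi graphs.

\section{MECs and Spanning Forests}
\label{sec: forests}

In this section, we express the number of classes as a sum over partitions of the node set.
An arrow $u\to v$ is \emph{covered} if the parent sets satisfy $\pa(v)=\pa(u)\cup\{u\}$.
We use Chickering's theorem \cite{C95}: reversing a covered arrow produces a Markov equivalent DAG, and any two Markov equivalent DAGs are joined by a sequence of such reversals that involves only edges on which they differ.

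\subsection{A sum over set partitions}
Define a \emph{source move} to be the reversal of an arrow $u\to v$ with $uv\in F$, $\pa(u)=\emptyset$ and $\pa(v)=\{u\}$.
Source moves preserve $F$-equivalence.
If $G$ is triangle-free, the tail of a covered arrow has no parents, so source moves generate $F$-equivalence.
The idea of the next proof is that a source move interchanges the first two letters of a word.

\begin{theorem}
\label{thm: partitions}
For every graph $G=(V,E)$ and every $F\subseteq E$, there are integers $\nu(B)\geq0$, indexed by the nonempty sets $B\subseteq V$, with the following properties.
\begin{enumerate}[(1)]
\item $\nu(B)$ is at most the number of spanning trees of the induced subgraph $G[B]$.
\item If $G[B]$ is a tree, then $\nu(B)=1-\mat(G[B])$.
\item With $\pi$ ranging over the set partitions of $V$,
$$
M(G,F)\leq\sum_\pi\prod_{B\in\pi}\nu(B),
$$
and equality holds if $G$ is triangle-free.
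\end{enumerate}
\end{theorem}

\begin{proof}
Let $\fg$ be the Lie algebra over $\mathbb{Q}$ with generators $x_v$ for $v\in V$, and relations $[x_u,x_v]=0$ for nonadjacent $u,v$.
Its enveloping algebra $U$ is the associative algebra with the same presentation.
Both are graded by the number of occurrences of each generator.
A subscript $B$ will denote the graded piece in which $x_v$ occurs once for each $v\in B$ and no other generator occurs.

A word in $U_B$ orders $B$, and so orients $G[B]$ from earlier nodes to later ones.
Two words give the same orientation exactly when they differ by interchanges of consecutive nonadjacent nodes.
Hence, as in \cite{CF69}, the DAGs on $G[B]$ form a basis of $U_B$.

Let $\fh\subseteq\fg$ be the Lie subalgebra generated by the elements $[x_u,x_v]$ with $uv\in F$, and put
$$
\nu(B):=\dim\fg_B-\dim\fh_B.
$$
The right ideal $\fh U$ equals $\sum_{uv\in F}[x_u,x_v]U$.
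Thus $(\fh U)_V$ is spanned by the elements $x_ux_vw-x_vx_uw$, where $uv\in F$ and $w$ is an ordering of the remaining letters.
These are the differences of two DAGs related by a source move.
It follows that $\dim(U/\fh U)_V$ is the number of classes of DAGs under source moves.
This number is at least $M(G,F)$, with equality if $G$ is triangle-free.

Choose a homogeneous ordered basis of $\fg$ that begins with a basis of $\fh$.
By the Poincar\'e--Birkhoff--Witt theorem, the ordered monomials in this basis form a basis of $U$.
Hence the ordered monomials in the basis elements outside $\fh$ are a basis of $U$ as a left module over the enveloping algebra of $\fh$, and so they give a basis of $U/\fh U$.
Such a monomial uses every generator exactly once if and only if it consists of one basis element of degree $B$ for each block $B$ of a partition of $V$.
This proves (3).

We next recall the dimension of $\fg_B$ (compare \cite{L95}).
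The preceding argument with $\fh=0$ gives
$$
a(G[B])=\sum_{\pi}\prod_{B'\in\pi}\dim\fg_{B'},
$$
where $\pi$ ranges over the partitions of $B$.
Fix an order on $E$, and recall that a \emph{broken circuit} is a cycle with its largest edge removed.
By the theorems of Whitney \cite{W32} and Stanley \cite{St73}, $a(G[B])$ is the number of spanning forests of $G[B]$ that contain no broken circuit.
This condition can be checked separately on each component.
By induction on $|B|$, it follows that $\dim\fg_B$ is the number of spanning trees of $G[B]$ that contain no broken circuit.
This proves (1).

Finally, let $G[B]$ be a tree, so that $\dim\fg_B=1$.
The space $\fh_B$ is spanned by iterated brackets of generators $[x_u,x_v]$ whose edges partition $B$.
It therefore vanishes unless $G[B]$ is matchable.
For the converse, let $f\in U_{B'}$ and $g\in U_{B''}$ be nonzero, where $B'$ and $B''$ are disjoint and joined by an edge.
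Then $fg\neq0$, and the DAGs occurring in $fg$ and in $gf$ orient that edge oppositely.
Hence $[f,g]\neq0$.
Now list the edges of a perfect matching so that each one after the first is joined to an earlier one by an edge of $G[B]$.
Bracketing the corresponding generators in this order gives a nonzero element of $\fh_B$, which proves (2).
\end{proof}

\subsection{First examples}
On a forest, properties (1) and (2) determine every $\nu(B)$.

\begin{corollary}
\label{cor: trees}
If $G$ is a forest, then $M(G,F)$ is the number of spanning subgraphs of $G$ with no matchable component.
\end{corollary}

\begin{example}
Take $F=E$.
On the path with $p$ nodes, we are counting compositions of $p$ into odd parts, which gives a Fibonacci number.
On the star with $p$ leaves, the forbidden subgraphs are those with exactly one edge, which leaves $2^p-p$.
On the bistar with $p$ and $q$ leaves, splitting according to the central edge gives
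$$
(2^p-p)(2^q-q)+(2^{p+q}-1-pq)=2^{p+q+1}-p2^q-q2^p-1.
$$
These are the values found in \cite[Section 2]{RSU18}.
\end{example}

\section{Bounding the Number of MECs by Rooted Forests}
\label{sec: bounds}

On a graph with cycles, we do not evaluate $\nu(B)$ for large blocks $B$.
We show instead that the bounds of Theorem~\ref{thm: partitions} are enough at the exponential scale.

For a set of nodes or a subgraph $C$, let $\vol(C):=\sum_{v\in C}d_v$, where degrees are always taken in $G$.
For $h>0$, define
$$
Z_h(G,F):=\sum_H\prod_{C}\bigl(1-\mat(C)+h\vol(C)\bigr),
$$
where $H$ ranges over the spanning forests of $G$ and $C$ over the components of $H$.
Equivalently, $Z_h$ is a sum over pairs $(H,X)$ with weights $\prod_{v\in X}hd_v$.
Here $X$ is a set of \emph{roots}, with at most one in each component of $H$ and exactly one in each matchable component.
We write $\PP_h$ for the corresponding probability distribution on pairs.

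Let $G_p$ be sparse and locally tree-like.
Every set $Y$ of nodes satisfies $\vol(Y)\leq D|Y|+\sum_{d_v>D}d_v$.
By (a), the graph $G_p$ therefore has $O(p)$ edges, and $\limsup\vol(Y)/p$ tends to zero with $\limsup|Y|/p$.
In particular, a small set has few neighbors.
Applying this $r$ times, first to the nodes on short cycles and then to the nodes of large degree, shows that for each fixed $r$:
\begin{enumerate}
\item[(c)] the ball of radius $r$ about $v$ induces a tree for all but $o(p)$ nodes $v$;
\item[(d)] for each $\varepsilon>0$ there is an $L$ such that, for large $p$, all but $\varepsilon p$ of these balls have at most $L$ nodes.
\end{enumerate}

\begin{lemma}
\label{lem: comparison}
Let $G=G_p$ be sparse and locally tree-like, let $F=F_p$ be arbitrary, and fix $0<h<1$. Then
$$
\log M(G,F)-o(p)\leq\log Z_h(G,F)\leq\log M(G,F)+3\sqrt h\,|E|+o(p).
$$
\end{lemma}

\begin{proof}
For the first inequality, let $Y$ be the set of nodes on cycles of length at most $1/h$.
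Let $w(B)$ be the sum of $1-\mat(C)+h\vol(C)$ over the spanning trees $C$ of $G[B]$, so that $Z_h=\sum_\pi\prod_{B\in\pi}w(B)$.
If $G[B]$ is a tree or is disconnected, then $\nu(B)\leq w(B)$ by Theorem~\ref{thm: partitions}.
Otherwise $G[B]$ contains a cycle, and each of its spanning trees has weight at least $h|B|$.
This is always at least $h$, and it is at least $1$ when $B$ avoids $Y$.
At most $|Y|$ blocks of a partition meet $Y$, so $M(G,F)\leq h^{-|Y|}Z_h$.
Since $|Y|=o(p)$, the first inequality follows.

For the second inequality, fix $K\geq2$, and now let $Y$ be the set of nodes on cycles of length at most $2K$.
Given a pair $(H,X)$, we delete edges of $H$ in three steps.
\begin{enumerate}[(1)]
\item Delete the edges that meet $Y$. There are at most $\vol(Y)=o(p)$ of them.
\item Choose a node in each remaining component, and classify the edges by their depth below it modulo $K$. Delete the smallest class, which has at most $p/K$ edges.
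\item Delete one leaf edge from each component that is now matchable. This splits it into two components of odd order.
\end{enumerate}
For large $p$, the first two steps delete at most $2p/K$ edges.
A matchable component in the third step either meets a deleted edge or is a component of $H$, and in the latter case it contains a root.
So at most $|X|+6p/K$ edges are deleted in total.

In the resulting forest $H'$, the nodes of $Y$ are isolated.
The other components are not matchable and have diameter at most $2K-2$, so they are induced trees of $G-Y$.
The graph $G-Y$ is triangle-free, and by Theorem~\ref{thm: partitions} the number of possible forests $H'$ is at most the number of $F$-equivalence classes on $G-Y$.
This is at most $M(G,F)$, because every DAG on $G-Y$ extends to $G$, and inequivalent DAGs have inequivalent extensions.

The number of subsets of $E$ of size at most $\ell$ is at most $h^{-\ell/2}(1+\sqrt h)^{|E|}$.
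Summing over $X$, over $H'$ and over the set of deleted edges gives
$$
Z_h\leq M(G,F)\,h^{-3p/K}(1+\sqrt h)^{|E|}\prod_{v}(1+\sqrt h\,d_v)\leq M(G,F)\,h^{-3p/K}e^{3\sqrt h|E|}.
$$
Since $K$ is arbitrary, this completes the proof.
\end{proof}

Under $\PP_h$, a node in a large component is likely to be close to a root.

\begin{lemma}
\label{lem: roots}
In any graph, for every node $a$, every $h>0$ and every integer $K\geq1$, each of the following events has $\PP_h$-probability at most $1/(1+hK)$:
\begin{enumerate}[(1)]
\item the component of $a$ has volume at least $K$ and has no root;
\item the component of $a$ has a root, at distance at least $K$ from $a$ in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $H$, a component $C$ has no root with probability at most $1/(1+h\vol(C))$, which proves (1).

For (2), suppose that $a$ is at distance greater than $j$ from its root, and let $u$ be the node at distance $j$ from $a$ on the path between them.
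Delete the next edge of this path and make $u$ a root.
This multiplies the weight by $hd_u$ and puts $a$ at distance exactly $j$ from its root.
The new pair determines $u$, and so it has at most $d_u$ preimages.
Thus distance exactly $j$ is at least $h$ times as likely as distance greater than $j$.
By induction, the probability in (2) is at most $(1+h)^{-K}\leq1/(1+hK)$.
\end{proof}

\section{A Recursion on Trees}
\label{sec: recursion}

We now compute the probability that a node is a root when its neighborhood is a tree, and we show that the answer hardly depends on the rest of the graph.
Isolated nodes affect neither $M(G,F)$ nor $Z_h$, and we ignore them from now on.

Fix $h>0$. A \emph{message} is a point $\xi=(s,y,z)$ of
$$
\cD_h:=\{(s,y,z):\ s\geq h,\ y\geq0,\ z\geq0,\ y+z\leq1\},
$$
and we write $N(\xi):=1+s-y$.
Suppose that a node of degree $d\geq1$ receives messages $\xi_i=(s_i,y_i,z_i)$ along $k\leq d$ of its edges.
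Let $\theta_i=1$ if the $i^{th}$ of these edges lies in $F$, and $\theta_i=0$ otherwise.
The \emph{output} $\Psi_d(\xi_1,\ldots,\xi_k)=(s,y,z)$ of the node is
\begin{equation}
\label{eqn: recursion}
s=hd+\sum_{i=1}^k\frac{s_i}{2+s_i-y_i},\qquad
z=\prod_{i=1}^k\frac{1+s_i}{2+s_i-y_i},\qquad
y=z\sum_{i=1}^k\frac{\theta_iz_i}{1+s_i}.
\end{equation}
Given messages at the nodes of depth $r$ in a rooted tree of depth at most $r$, we \emph{propagate} them by letting every other node output the value of \eqref{eqn: recursion} on the messages of its children.

\subsection{The probability of a root}
\begin{lemma}
\label{lem: conditional}
Suppose that the ball of radius $r\geq1$ about $v$ induces a tree $T$, and let $\partial T$ be the set of nodes at distance $r$ from $v$.
Let $H^\circ$ be a spanning forest of $G$ that uses no edge of $T$, and in which the nodes $a\in\partial T$ lie in distinct components $C_a$.
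Let $\xi$ be the output at $v$ obtained by propagating the messages
$$
\bigl(h\vol(C_a),\ \mat(C_a),\ \mat(C_a-a)\bigr),\qquad a\in\partial T.
$$
Then $\PP_h\bigl(v\in X\mid H\setminus E(T)=H^\circ\bigr)=hd_v/N(\xi)$.
\end{lemma}

\begin{proof}
The given triples lie in $\cD_h$, since $C_a$ and $C_a-a$ cannot both have even order.
Adding any subset of $E(T)$ to $H^\circ$ produces a forest.

For $u\in T$, consider the part of $T$ below $u$, with the trees $C_a$ attached.
For each subset of the edges of $T$ below $u$, let $C$ be the resulting component of $u$, and multiply the weights of the other components of this part.
Let $R_u>0$ be the sum of these products.
Let $I_u$, $P_u$ and $Q_u$ be the same sum with the additional factors $h\vol(C)$, $\mat(C)$ and $\mat(C-u)$, respectively.

A child $i$ of $u$ contributes $R_i+I_i-P_i$ if its edge to $u$ is absent.
If the edge is present, its component becomes part of $C$.
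Volume is additive, and a tree has at most one perfect matching, so
\begin{align*}
R_u&=\prod_i(2R_i+I_i-P_i), & I_u&=hd_uR_u+\sum_iI_i\prod_{j\neq i}(2R_j+I_j-P_j),\\
Q_u&=\prod_i(R_i+I_i), & P_u&=\sum_i\theta_iQ_i\prod_{j\neq i}(R_j+I_j).
\end{align*}
Hence the triples $(I_u,P_u,Q_u)/R_u$ satisfy \eqref{eqn: recursion}, with the stated values on $\partial T$.
The probability in question is $hd_vR_v/(R_v+I_v-P_v)=hd_v/N(\xi)$.
\end{proof}

\subsection{Contraction}
To each message we associate the quantities
$$
\alpha:=\frac{s}{2+s-y},\quad\beta:=\frac{1+s}{2+s-y},\quad\sigma:=\frac{s}{1+s},\quad q:=\frac{y}{1+s},\quad\gamma:=\frac{z}{1+s}.
$$
Direct substitution gives
\begin{equation}
\label{eqn: identities}
\alpha=\sigma\beta,\qquad\beta=\frac{1+\alpha}{2-q},\qquad\frac1\alpha=\frac{2-q}{s}+1-q=\frac{2-q}{\sigma}-1.
\end{equation}
On $\cD_h$ we also have
\begin{equation}
\label{eqn: inequalities}
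0<\alpha\leq1,\qquad\beta\geq\tfrac12,\qquad\beta(1+\gamma)\leq1,\qquad\sigma+q+\gamma\leq1.
\end{equation}
In this notation, \eqref{eqn: recursion} reads
\begin{equation}
\label{eqn: recursion two}
s=hd+\sum_i\alpha_i,\qquad\gamma=\frac{1}{1+s}\prod_i\beta_i,\qquad q=\gamma\sum_i\theta_i\gamma_i.
\end{equation}

\begin{lemma}
\label{lem: range}
Every output lies in $\cD_h$ and satisfies $hd\leq s\leq(1+h)d$ and $y\leq\frac12$.
\end{lemma}

\begin{proof}
The bounds on $s$ are immediate, and $y+z\leq\prod_i\beta_i(1+\gamma_i)\leq1$.
Since $\beta_i\gamma_i\leq1-\beta_i$, we have
$$
y\leq\sum_i(1-\beta_i)\prod_{j\neq i}\beta_j\leq\frac12\Bigl(1-\prod_i(2\beta_i-1)\Bigr)\leq\frac12.
$$
The middle inequality compares the probabilities of exactly one success and of an odd number of successes, in independent trials with success probabilities $1-\beta_i$.
\end{proof}

By \eqref{eqn: identities}, the triple $(\alpha,q,\gamma)$ is a system of smooth coordinates on a neighborhood of $\cD_h$.
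Writing a dot for a directional derivative, we define the norm of a tangent vector $\dot\xi\in\mathbb{R}^3$ at $\xi\in\cD_h$ by
$$
\|\dot\xi\|:=\max\left\{\frac{|\dot\alpha|}{\alpha},\ \frac{|\dot q|}{\sigma(1-q)},\ \frac{|\dot\gamma|}{\sigma(1-\gamma)}\right\}.
$$
The following estimate is the main analytic step.
Notice that it is uniform in the degree.

\begin{lemma}
\label{lem: contraction}
If $\xi=\Psi_d(\xi_1,\ldots,\xi_k)$ and $\|\dot\xi_i\|\leq1$ for all $i$, then
$$
\|\dot\xi\|\leq\frac1{1+h}\qquad\mbox{and}\qquad\frac{|\dot s|}{s}\leq\frac1{1+h}.
$$
\end{lemma}

\begin{proof}
Let $\rho:=\sum_i\alpha_i/s$.
Since $\sum_i\alpha_i\leq d$, we have $\rho\leq1/(1+h)$, and clearly $|\dot s|\leq\rho s$.
We show that $\|\dot\xi\|\leq\rho$.
By \eqref{eqn: identities} and \eqref{eqn: inequalities},
\begin{equation}
\label{eqn: key}
\sum_i\gamma\sigma_i\prod_{j\neq i}(1+\gamma_j)=\sum_i\frac{\alpha_i}{1+s}\prod_{j\neq i}\beta_j(1+\gamma_j)\leq\rho\sigma.
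\end{equation}

We begin with $\gamma$.
Substituting $\beta_i=(1+\alpha_i)/(2-q_i)$ in \eqref{eqn: recursion two} and differentiating gives
$$
\frac{\dot\gamma}{\gamma}=\sum_i\left[\left(\frac1{1+\alpha_i}-\frac1{1+s}\right)\dot\alpha_i+\frac{\dot q_i}{2-q_i}\right].
$$
All coefficients are nonnegative because $s\geq\alpha_i$.
Using $\alpha_i/(1+\alpha_i)=\sigma_i/(2-q_i)$, we obtain
\begin{equation}
\label{eqn: gamma}
\frac{|\dot\gamma|}{\gamma}\leq\sum_i\left[\frac{\sigma_i}{2-q_i}-\frac{\alpha_i}{1+s}+\frac{\sigma_i(1-q_i)}{2-q_i}\right]=\sum_i\sigma_i-\rho\sigma.
\end{equation}
By \eqref{eqn: key} we have $\gamma\sum_i\sigma_i\leq\rho\sigma$, and hence $|\dot\gamma|\leq\rho\sigma(1-\gamma)$.

Next, \eqref{eqn: recursion two}, \eqref{eqn: gamma} and \eqref{eqn: key} give
\begin{align*}
|\dot q|&\leq q\Bigl(\sum_i\sigma_i-\rho\sigma\Bigr)+\gamma\sum_i\theta_i\sigma_i(1-\gamma_i)\\
&=\sum_i\gamma\sigma_i\Bigl(\theta_i+\sum_{j\neq i}\theta_j\gamma_j\Bigr)-\rho\sigma q\ \leq\ \rho\sigma(1-q).
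\end{align*}

Finally, differentiating the formula for $1/\alpha$ in \eqref{eqn: identities} gives
$$
\frac{|\dot\alpha|}{\alpha^2}\leq\frac{2-q}{s}\cdot\frac{|\dot s|}{s}+\frac{|\dot q|}{\sigma}\leq\rho\left(\frac{2-q}{s}+1-q\right)=\frac\rho\alpha,
$$
which completes the proof.
\end{proof}

\begin{corollary}
\label{cor: decay}
In a finite rooted tree of depth at most $r$, where $r\geq1$, change the messages at depth $r$ arbitrarily within $\cD_h$.
Then each of $\log s$, $q$, $\gamma$ and $\log N$ at the root changes by at most
$$
\delta_r(h):=6(1+1/h)^2(1+h)^{1-r}.
$$
\end{corollary}

\begin{proof}
In the coordinates $(\sigma,q,\gamma)$, the set $\cD_h$ is convex, being defined by $h/(1+h)\leq\sigma<1$, by $q,\gamma\geq0$ and by $\sigma+q+\gamma\leq1$.
Move each message at depth $r$ along a line segment in these coordinates, in unit time.
Then $|\dot\sigma|,|\dot q|,|\dot\gamma|\leq1$.
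By \eqref{eqn: identities} and \eqref{eqn: inequalities}, we have $|\dot\alpha|/\alpha\leq|\dot\alpha|/\alpha^2\leq3/\sigma^2$, and both $1-q$ and $1-\gamma$ are at least $\sigma$.
So these tangent vectors have norm at most $3(1+1/h)^2$.

By Lemma~\ref{lem: contraction}, the tangent vectors at depth one have norm at most $\delta_r(h)/2$.
Applying the lemma once more, each of $|\dot s|/s$, $|\dot q|/(1-q)$ and $|\dot\gamma|$ at the root is at most $\delta_r(h)/2$.
The claim follows by integration, since $N=(1+s)(1-q)$.
\end{proof}

\section{Beyond Trees: The Asymptotic Formula}
\label{sec: beyond}

\subsection{The functional $\Phi$}
On any graph with finite degrees, we ask for one message $\xi_{vu}$ for each ordered pair of adjacent nodes, subject to
\begin{equation}
\label{eqn: fixed point}
\xi_{vu}=\Psi_{d_v}\bigl(\xi_{wv}:\ w\sim v,\ w\neq u\bigr).
\end{equation}

\begin{lemma}
\label{lem: unique}
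For every $h>0$, on any finite or infinite graph with finite degrees, the system \eqref{eqn: fixed point} has exactly one solution in $\cD_h$.
Iterating \eqref{eqn: fixed point} from any initial messages in $\cD_h$ converges to it.
\end{lemma}

\begin{proof}
After $r$ or more iterations, $\xi_{vu}$ is obtained by propagating some messages from depth $r$ in the tree of nonbacktracking walks from $v$ whose first step is not to $u$.
By Corollary~\ref{cor: decay}, the iterates form a Cauchy sequence in the coordinates $(\log s,q,\gamma)$, and their limit does not depend on the initial messages.
The limit is a solution because $\Psi_d$ is continuous.
\end{proof}

For this solution, set $N_{vu}:=N(\xi_{vu})$ and $N_v:=N\bigl(\Psi_{d_v}(\xi_{wv}:w\sim v)\bigr)$.
We define
\begin{equation}
\label{eqn: functional}
\varphi_h(v):=\log N_v+\frac12\sum_{u\sim v}\log\frac{1+N_{vu}}{N_v},
\qquad
\Phi_h(G,F):=\sum_{v\in V}\varphi_h(v),
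\end{equation}
where $G$ is finite in the second formula, and $\varphi_h(v):=0$ for isolated $v$.
Notice that $\varphi_h(v)$ depends only on the tree of nonbacktracking walks from $v$, with the edges of $F$ marked.
For $F=E$ or $F=\emptyset$, it is thus a function of the degree of $v$, the degrees of its neighbors, and so on.

\begin{lemma}
\label{lem: derivative}
For every finite graph, $\Phi_h$ is continuously differentiable in $h>0$, and
$$
\frac{d}{dh}\Phi_h(G,F)=\sum_v\frac{d_v}{N_v}.
$$
Consequently, the limit $\Phi(G,F):=\lim_{h\downarrow0}\Phi_h(G,F)$ exists, and
$$
0\leq\Phi_h(G,F)-\Phi(G,F)\leq4h|E|.
$$
\end{lemma}

\begin{proof}
The solution of \eqref{eqn: fixed point} is unique and locally bounded in $h$, so it is continuous in $h$.
By Lemma~\ref{lem: contraction}, the Jacobian of the right-hand side at the solution has spectral radius less than one.
The implicit function theorem now shows that the solution is smooth in $h$.

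For an edge $e$, let $\theta_e$ be the indicator of $e\in F$, and define the symmetric expression
$$
\langle\xi,\xi'\rangle_e:=2+2s+2s'+ss'-y(1+s')-y'(1+s)-\theta_ezz'.
$$
Consider arbitrary triples $\xi_{uv}$ near the solution.
Let $\hat\xi_{vu}$ be the right-hand side of \eqref{eqn: fixed point}, let $\hat\xi_v$ be the output of $v$ on all its incoming triples, and put $A_{uv}:=1+N(\xi_{uv})$.
If $\xi_{uv}=(s,y,z)$ and $\hat\xi_{vu}=(s',y',z')$, then the first two entries of $\hat\xi_v$ are $s'+s/A_{uv}$ and $(y'(1+s)+\theta_{uv}zz')/A_{uv}$.
Therefore
\begin{equation}
\label{eqn: edge}
N(\hat\xi_v)A_{uv}=\langle\xi_{uv},\hat\xi_{vu}\rangle_{uv}.
\end{equation}
Now consider the Bethe functional
$$
\mathcal{B}:=\sum_v\log\Bigl(N(\hat\xi_v)\prod_{u\sim v}A_{uv}\Bigr)-\sum_{uv\in E}\log\langle\xi_{uv},\xi_{vu}\rangle_{uv}.
$$
At the solution, \eqref{eqn: edge} gives $\langle\xi_{uv},\xi_{vu}\rangle_{uv}=(N_vA_{uv}N_uA_{vu})^{1/2}$, and so $\mathcal{B}=\Phi_h$.

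Vary a single triple $\xi_{uv}$ while keeping the others at the solution.
Then $\hat\xi_{vu}$ remains equal to $\xi_{vu}$, and by \eqref{eqn: edge} the terms of $\mathcal{B}$ that involve $\xi_{uv}$ cancel.
Hence all partial derivatives of $\mathcal{B}$ in the messages vanish at the solution, and
$$
\frac{d\Phi_h}{dh}=\frac{\partial\mathcal{B}}{\partial h}=\sum_v\frac{d_v}{N_v}.
$$
By Lemma~\ref{lem: range} we have $N_v\geq\frac12$, so this derivative lies between $0$ and $4|E|$.
\end{proof}

We write $\Phi(G):=\Phi(G,E)$, as in the introduction.

\subsection{The number and average size of MECs}
The derivative in Lemma~\ref{lem: derivative} is to be compared with
\begin{equation}
\label{eqn: derivative of Z}
\frac{d}{dh}\log Z_h(G,F)=\frac1h\sum_v\PP_h(v\in X).
\end{equation}
Put $\Delta_v(h):=\PP_h(v\in X)-hd_v/N_v$.

\begin{lemma}
\label{lem: local}
For all $h>0$ we have $|\Delta_v(h)|\leq\min\{1,2/h\}$.
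If the ball of radius $r+K$ about $v$ induces a tree, and the ball of radius $r$ has at most $L$ nodes, where $r,K\geq1$, then
$$
|\Delta_v(h)|\leq\delta_r(h)+\frac{2L}{1+hK}.
$$
\end{lemma}

\begin{proof}
Lemma~\ref{lem: roots} with $K=1$ gives $\PP_h(v\notin X)\leq2/(1+h)$, and Lemma~\ref{lem: range} gives $hd_v\leq N_v\leq(h+2)d_v$.
So both terms of $\Delta_v(h)$ lie between $\max\{0,1-2/h\}$ and $1$, which proves the first bound.

Let $T$ be the tree induced by the ball of radius $r$.
Suppose that two nodes of $\partial T$ are joined by a path in $H\setminus E(T)$.
This path must leave the ball of radius $r+K$, so it has more than $2K$ edges.
Then either their component has no root, or one of the two nodes is at distance at least $K$ from its root.
By Lemma~\ref{lem: roots}, such a pair of nodes exists with probability at most $2L/(1+hK)$.

In every other case, Lemma~\ref{lem: conditional} gives the conditional probability of $v\in X$ as $hd_v/N(\xi)$.
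Both $N(\xi)$ and $N_v$ are obtained by propagating messages from $\partial T$, so their logarithms differ by at most $\delta_r(h)$.
Since $hd_v/N(\xi)$ and $hd_v/N_v$ lie in $(0,1]$, they also differ by at most $\delta_r(h)$.
\end{proof}

\begin{theorem}
\label{thm: main}
Let $G_p$ be a sparse and locally tree-like sequence of graphs, and let $F_p$ be any set of edges of $G_p$. Then
$$
\log M(G_p,F_p)=\Phi(G_p,F_p)+o(p).
$$
In particular, the number of MECs on $G_p$ and their average size are
$$
M(G_p)=e^{\Phi(G_p)+o(p)}
\qquad\mbox{and}\qquad
\frac{a(G_p)}{M(G_p)}=e^{\Phi(G_p,\emptyset)-\Phi(G_p)+o(p)}.
$$
\end{theorem}

\begin{proof}
First fix the graph and let $h\to\infty$.
The polynomial $Z_h$ has leading term $\prod_vhd_v$, which comes from the forest with no edges.
Both $N_v$ and $1+N_{vu}$ are asymptotic to $hd_v$, so $\log Z_h-\Phi_h\to0$.
By Lemma~\ref{lem: derivative} and \eqref{eqn: derivative of Z}, it follows that
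\begin{equation}
\label{eqn: interpolation}
\log Z_h-\Phi_h=-\int_h^\infty\sum_v\Delta_v(t)\,\frac{dt}{t}.
\end{equation}

Now fix $t>0$.
By Lemma~\ref{lem: local} and properties (c) and (d) of Section~\ref{sec: bounds},
$$
\limsup_{p\to\infty}\frac1p\sum_v|\Delta_v(t)|\leq\delta_r(t)+\varepsilon+\frac{2L}{1+tK},
$$
where $L$ depends on $r$ and $\varepsilon$ but not on $K$.
Letting $K\to\infty$, then $\varepsilon\to0$, and then $r\to\infty$ shows that the left-hand side is zero.
After division by $p$, the integrand in \eqref{eqn: interpolation} is bounded in absolute value by $2/t^2$.
By dominated convergence, $\log Z_h=\Phi_h+o(p)$ for each fixed $h>0$.

Combining this with Lemmas~\ref{lem: comparison} and~\ref{lem: derivative}, we obtain for every $0<h<1$ that
$$
|\log M(G_p,F_p)-\Phi(G_p,F_p)|\leq(3\sqrt h+4h)\,|E(G_p)|+o(p).
$$
Since $|E(G_p)|=O(p)$ and $h$ is arbitrary, this completes the proof.
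\end{proof}

\begin{remark}
If $G$ is a forest, then letting $r,K\to\infty$ in Lemma~\ref{lem: local} gives $\Delta_v=0$.
By \eqref{eqn: interpolation} and Corollary~\ref{cor: trees}, the formula $M(G,F)=e^{\Phi(G,F)}$ is then exact.
On any graph, Corollary~\ref{cor: decay} and Lemma~\ref{lem: derivative} show that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations of \eqref{eqn: fixed point} with $h=\varepsilon/8$ determine $\Phi(G,F)$ to within $\varepsilon|E|$, whatever the treewidth.
\end{remark}

\section{Classic Families of Sparse Graphs}
\label{sec: families}

In this section, we evaluate Theorem~\ref{thm: main} on the two standard models of a sparse skeleton.
We write $\theta=1$ for the case $F=E$ and $\theta=0$ for the case $F=\emptyset$.

\subsection{Regular graphs}
For $d\geq3$, let $\beta_d\in(0,1)$ be the positive root of $1+\beta+\cdots+\beta^{2d-4}=d-1$, and put
$$
\kappa_d:=d\,\beta_d^{\,2d-3}(1-\beta_d).
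$$

\begin{theorem}
\label{thm: regular}
Fix $d\geq3$, and let $G_p$ be $d$-regular graphs in which, for every $K$, only $o(p)$ nodes lie on cycles of length at most $K$. Then
$$
\lim_{p\to\infty}M(G_p)^{1/p}=\frac{(d-1)^{d-1}}{(d^2-2d-1+\kappa_d)^{d/2-1}}
$$
and
$$
\lim_{p\to\infty}\left(\frac{a(G_p)}{M(G_p)}\right)^{1/p}=\left(1+\frac{\kappa_d}{d^2-2d-1}\right)^{d/2-1}.
$$
Both limits hold in probability for uniformly random $d$-regular graphs.
\end{theorem}

\begin{proof}
Let $k:=d-1$.
Starting the iteration of Lemma~\ref{lem: unique} from equal messages shows that all messages of the solution equal a single triple $(s,y,z)$.
With $A:=2+s-y$ and $\beta=(1+s)/A$, the equations are
$$
s\left(1-\frac kA\right)=hd,\qquad z=\beta^k,\qquad y=\frac{\theta k\beta^{2k}}{1+s}.
$$
In particular, $A>k$.

The triple is bounded as $h\downarrow0$, so we may pass to a limit point.
There $A\geq k$, and either $A=k$ or $s=0$.
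If $s=0$, then $A\leq2\leq k$.
So $A=k$ in both cases, and hence
$$
1+s=k\beta,\qquad y=\theta\beta^{2k-1},\qquad s=k-2+y.
$$
It follows that $k(1-\beta)=1-y\geq\frac12$, so $\beta<1$.
When $\theta=1$, dividing $k(1-\beta)=1-\beta^{2k-1}$ by $1-\beta$ shows that $\beta=\beta_d$.

The output of a node on all $d$ incoming messages has first two entries $ds/k$ and $d\beta y/k$.
Therefore
$$
kN_v=k+d(k-2)+dy(1-\beta)=d^2-2d-1+\theta\kappa_d.
$$
By \eqref{eqn: functional}, we have $e^{\Phi/p}=N_v^{1-d/2}k^{d/2}=k^{d-1}/(kN_v)^{d/2-1}$, and both formulae follow from Theorem~\ref{thm: main}.
The last claim holds because the expected number of cycles of each fixed length in a random regular graph is bounded \cite{B80}.
\end{proof}

The case $\theta=0$ of this computation recovers the value of Bencs and Csikv\'ari \cite[Theorem 1.4]{BC22} for $a(G_p)$.
The first growth rates are listed in Table~\ref{table: regular}.
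The golden ratio, which governs paths and cycles in \cite{RSU18}, returns for cubic graphs: $\beta_3=(\sqrt5-1)/2$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$d$ & $2$ & $3$ & $4$ & $5$\\\hline
Number of MECs & $1.6180$ & $2.6546$ & $3.7336$ & $4.7775$\\\hline
Average class size & $1.2361$ & $1.0655$ & $1.0331$ & $1.0229$
\end{tabular}
\vspace{0.2cm}
\caption{Growth rates per node on $d$-regular skeleta with few short cycles. The column $d=2$ comes from the formula for cycles in \cite{RSU18}.}
\label{table: regular}
\end{table}

\begin{remark}
The numbers $(d-1)(1-\beta_d)=1-\beta_d^{2d-3}$ lie in $[\frac12,1]$.
As $d\to\infty$, they therefore converge to the positive root $\lambda=0.7968\ldots$ of $1-\lambda=e^{-2\lambda}$.
Hence $\kappa_d\to\lambda(1-\lambda)$, and the logarithm of the second limit in Theorem~\ref{thm: regular} is asymptotic to $\lambda(1-\lambda)/(2d)$.
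So the average class size is exponential in $p$ for every fixed degree, with an exponent that decays like $1/d$.
This agrees with the decline beyond average degree two that \cite[Section 5.2]{RSU18} observes on small triangle-free graphs.
\end{remark}

\begin{remark}
On a finite tree, setting $h=0$ in \eqref{eqn: recursion} gives $s=0$ everywhere.
On a cubic graph with $\theta=1$, the equations at $h=0$ also have a solution with $s=0$, given by the root $\beta=0.5506\ldots$ of $2\beta-2\beta^5=1$.
Substituting it in \eqref{eqn: functional} gives a rate of about $2.6576$, whereas the true rate is about $2.6546$.
The limit $h\downarrow0$ in the definition of $\Phi$ is therefore needed.
\end{remark}

\begin{remark}
\label{rem: triangle-free}
The value $\Phi(G)/p$ is the same for all cubic graphs.
However, $M(K_{3,3})=104$ by \cite{GP01}, so disjoint copies of $K_{3,3}$ have growth rate $104^{1/6}<2.17$.
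Thus degrees do not determine the growth rate on all triangle-free skeleta.
\end{remark}

\subsection{Erd\H{o}s--R\'enyi graphs}
Recall from \cite{BS01} that $G_p$ \emph{converges locally} to a random rooted graph $(T,o)$ if, for every $r$, the ball of radius $r$ about a uniformly chosen node converges in distribution to the ball of radius $r$ about $o$.

\begin{theorem}
\label{thm: local limit}
Suppose that $G_p$ converges locally to a random rooted tree $(T,o)$, and that the average degree of $G_p$ converges to $\EE[d_o]<\infty$.
For $\theta\in\{0,1\}$, the limit $\phi_\theta:=\lim_{h\downarrow0}\EE[\varphi_h(o)]$, computed on $T$, exists. Moreover,
$$
\frac1p\log M(G_p)\to\phi_1
\qquad\mbox{and}\qquad
\frac1p\log\frac{a(G_p)}{M(G_p)}\to\phi_0-\phi_1.
$$
\end{theorem}

\begin{proof}
The degree of a uniformly chosen node converges in distribution, and its mean converges to the finite mean of the limit.
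This gives condition (a), and condition (b) holds because $T$ is a tree.

Fix $0<h\leq1$.
By Lemma~\ref{lem: range} and \eqref{eqn: recursion}, we have $\frac12\leq N_v\leq3d_v$, as well as $N_{vu}\geq\frac12$ and $-\frac12\leq N_v-N_{vu}\leq\frac32$.
So each ratio $(1+N_{vu})/N_v$ lies in $[\frac34,4]$, and $|\varphi_h(v)|=O(d_v)$.
By Corollary~\ref{cor: decay}, $\varphi_h(v)$ is within $d_v\delta_r(h)$ of a function of the ball of radius $r$ about $v$.
Local convergence and (a) now give $\Phi_h/p\to\EE[\varphi_h(o)]$.
The bound $0\leq\Phi_h-\Phi\leq4h|E|$ allows us to exchange the limits in $h$ and $p$, and Theorem~\ref{thm: main} completes the proof.
\end{proof}

For Erd\H{o}s--R\'enyi graphs, the answer is given by a single distributional equation.
Fix $c>0$, $h>0$ and $\theta\in\{0,1\}$, and let $k$ be a Poisson variable of mean $c$.
Consider a random message $\xi\in\cD_h$ satisfying
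\begin{equation}
\label{eqn: distributional}
\xi\overset{d}{=}\Psi_{k+1}(\xi_1,\ldots,\xi_k),
\end{equation}
where the $\xi_i$ are copies of $\xi$, independent of each other and of $k$.
Put $\xi^*:=\Psi_k(\xi_1,\ldots,\xi_k)$, with $N(\xi^*)=1$ when $k=0$.

\begin{corollary}
\label{cor: erdos renyi}
Equation \eqref{eqn: distributional} has a unique solution in distribution.
If $G_p$ is the Erd\H{o}s--R\'enyi graph with edge probability $c/p$, then the limits of Theorem~\ref{thm: local limit} hold in probability, with
$$
\phi_\theta=\lim_{h\downarrow0}\left(\EE\left[\left(1-\frac k2\right)\log N(\xi^*)\right]+\frac c2\,\EE\bigl[\log(1+N(\xi))\bigr]\right).
$$
\end{corollary}

\begin{proof}
The graphs $G_p$ converge locally in probability to the Galton--Watson tree with Poisson offspring of mean $c$, and their average degree converges in probability to $c$ \cite[Chapter 2]{vdH24}.
Every subsequence has a further subsequence along which both convergences hold almost surely, so Theorem~\ref{thm: local limit} applies in probability.

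On the limiting tree, the messages sent to a node by its children are independent and identically distributed, and their law solves \eqref{eqn: distributional}.
Iterating \eqref{eqn: distributional} and applying Corollary~\ref{cor: decay} shows that there is no other solution.
Finally, if $k$ is size-biased, then $k-1$ is again Poisson with mean $c$.
Hence
$$
\EE\sum_{u\sim o}\log(1+N_{ou})=c\,\EE\bigl[\log(1+N(\xi))\bigr],
$$
and the formula follows from \eqref{eqn: functional}.
\end{proof}

In terms of the generating functions of \cite{RSU17,RSU18}, our results determine $M(G;1)$, $S(G;0)$ and $S(G;-1)$ to exponential order on sparse locally tree-like skeleta.
They do not determine the size or the number of immoralities of a typical class.
It would be interesting to obtain these by extending Theorem~\ref{thm: main} to nearby values of the argument.

\end{document}
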